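# Optimal causal Bayesian networks with narrow boundaries can be found in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based causal discovery asks for the highest-scoring directed acyclic graph on $p$ variables, and is NP-hard. Rios, Moffa and Kuipers (2024) argued that it becomes polynomial, with no constraint on the search, when the connected components of the optimum have logarithmic size. We show that the optimum can be found efficiently in far more cases, including many where it is connected. For any decomposable score, we find it in time polynomial in $p$ and in a parameter $\beta$ of the optimum alone. If the largest component has $c$ nodes then $\beta\le 2^c$, and if the node scanwidth is $t$ then $\beta\le p^t$. This gives polynomial time when the optimum is a decomposable model of bounded treewidth, or consists of logarithmic modules driven by a bounded set of regulators. A variant takes quasi-polynomial time when the optimum is any polytree. The main tool fuses two networks, using minimum cuts, so that self-contained correct parts of either are kept without being identified. We also find the optimum *and prove its optimality* in time $2^{c+o(c)}p^{O(1)}$, which closes a gap in the earlier analysis. Under standard complexity hypotheses, this stronger guarantee cannot be polynomial beyond logarithmic components, our exponent $t+O(1)$ is tight up to the additive constant, and the result for polytrees does not extend to treewidth two.

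## 1 Introduction

*Causal Bayesian networks* describe how random variables depend on each other through a directed acyclic graph (DAG). In score-based *causal discovery*, each DAG is scored against the data and we seek the best one. This is NP-hard (Chickering, 1996), and dynamic programming over node orders takes about $2^p$ steps for $p$ variables (Koivisto and Sood, 2004; Silander and Myllymäki, 2006).

Restricting the search rarely removes the difficulty. The best tree or branching can be found in polynomial time (Chow and Liu, 1968; Edmonds, 1967), as can the best polytree within a fixed number of edge deletions of a branching (Gaspers et al., 2015). However, it is NP-hard to find the best polytree (Dasgupta, 1999), decomposable model of treewidth two (Srebro, 2003), or network with components of at most three nodes (Grüttemeier and Komusiewicz, 2022). For polytrees of bounded in-degree, Harviainen et al. (2026) recently obtained time $(2+\epsilon)^p$. Other polynomial results restrict the graph of all candidate edges (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021), or assume unlimited data from a faithful distribution (Chickering and Meek, 2015).

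Rios et al. (2024) instead search over all DAGs and let the running time depend on the shape of the optimum. Their main result is that exact discovery is polynomial when the largest component of the optimum has $c=O(\log p)$ nodes. This result has two parts: the optimum is *found*, and it is *certified*, in the sense that the algorithm never stops with a suboptimal network.

In this paper we extend the first part and determine the limit of the second. We find the optimum in polynomial time whenever its *boundary number* $\beta$ is polynomial (Theorem 6). This includes all networks with logarithmic components, and also several classes of connected networks (Corollary 7). We find polytree optima in quasi-polynomial time (Theorem 8). For certification, we show that the earlier analysis has a gap, and prove a bound of $2^{c+o(c)}p^{O(1)}$ with a different algorithm (Theorem 9). Under the exponential time hypothesis, logarithmic components are then also necessary for polynomial certification (Theorem 10).

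Section 2 decomposes an order into pieces and revisits the divide-and-conquer approach. Section 3 introduces the fusion of networks and the search built on it. We derive the running times in Section 4 and the lower bounds in Section 5, and close with a discussion in Section 6.

### 1.1 Preliminaries

Let $V=\{1,\dots,p\}$. Each node $v$ has a collection of allowed parent sets $P$, including $\emptyset$, with integer scores $\sigma(v,P)$. Scores of finite precision can be rescaled to this form. We write $G(v)$ for the parent set of $v$ in a DAG $G$, consider only DAGs whose parent sets are allowed, and define
$$\sigma(G)=\sum_{v\in V}\sigma(v,G(v)),\qquad s(v\mid U)=\max_{P\subseteq U}\sigma(v,P).$$
As in Rios et al. (2024), we count an evaluation of $\sigma(v,P)$ or $s(v\mid U)$, or an operation on scores, as $p^{O(1)}$ steps. We assume neither score equivalence nor a bound on the in-degree. All our algorithms are deterministic, and logarithms are to base 2.

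To speak of *the* optimum, we break ties by replacing $\sigma(v,P)$ with
$$2^{p^2}\sigma(v,P)-\sum_{u\in P}2^{(v-1)p+u-1}.$$
Each possible edge subtracts a different power of two, and these sum to less than $2^{p^2}$. Strict comparisons are therefore preserved, and for any DAGs $E_1,E_2$ and any $Y\subseteq V$,
$$\sum_{v\in Y}\sigma(v,E_1(v))=\sum_{v\in Y}\sigma(v,E_2(v))\quad\Longrightarrow\quad E_1(v)=E_2(v)\text{ for all }v\in Y.\tag{1}$$
The new best parent set within $U$ is easy to compute. We go through $U$ in decreasing order and discard each node whose removal leaves the original value of $s$ unchanged.

We denote the unique optimum by $G^*$. It is optimal for the original scores, so a hypothesis on $G^*$ holds in particular when all originally optimal DAGs satisfy it.

Connectivity, components and treewidth refer to the skeleton. A *source* is a node without parents. A set is *ancestral* if it contains the parents of its members, and *closed* if it contains their children. The *boundary* $\partial X$ of a closed set $X$ consists of the nodes outside $X$ with a child in $X$.

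## 2 Exact causal discovery on closed sets

We first describe the closed sets from which the optimum will be assembled.

### 2.1 Pieces of an order

Following Rios et al. (2024), an *order* of a DAG $G$ places parents to the right of their children. The *piece* $X_z$ of a node $z$ is its component in the subgraph induced by $z$ and all nodes to its left.

**Lemma 1.** *For any order of $G$:*

1. *$X_z$ is closed, $z$ has no parent in $X_z$, and $\partial X_z$ lies to the right of $z$.*
2. *Each component $X'$ of $X_z\setminus\{z\}$ is a piece, with $\partial X'\subseteq\partial X_z\cup\{z\}$.*
3. *Each component of $G$ is a piece.*

**Proof.** A neighbour of a node in $X_z$ belongs to $X_z$ unless it lies to the right of $z$. This gives the first claim. Likewise, the neighbours of $X'$ outside $X'$ are $z$ or members of $\partial X_z$. They all lie to the right of $X'$, so $X'$ is the piece of its rightmost node. A component of $G$ is also the piece of its rightmost node. ∎

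We call the sets $X'$ the *subpieces* of $X_z$.

**Definition.** The *boundary number* and the *node scanwidth* of $G$ are
$$\beta(G)=\min_{\text{orders}}\ \max_z\binom{|X_z|+|\partial X_z|}{|\partial X_z|},\qquad \operatorname{nsw}(G)=\min_{\text{orders}}\ \max_z|\partial X_z|.$$

The second is the order formulation of a width measure from phylogenetics (Berry et al., 2020; Holtgrefe and Schestag, 2026). The first allows both large pieces with small boundaries and small pieces with larger ones. A piece and its boundary lie in the same component, so if the largest component has $c$ nodes then
$$\beta(G)\le\min\{2^c,\ p^{\operatorname{nsw}(G)}\}.\tag{2}$$

### 2.2 Testing optimality

Let $s_{\max}(X)$ be the maximum of $\sum_{v\in X}\sigma(v,E(v))$ over all DAGs $E$. We may take the nodes outside $X$ to be sources, and some node of $X$ has no parent in $X$. Hence $s_{\max}(\emptyset)=0$ and
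$$s_{\max}(X)=\max_{z\in X}\big\{s(z\mid V\setminus X)+s_{\max}(X\setminus\{z\})\big\},$$
which computes $s_{\max}(X)$ in time $2^{|X|}p^{O(1)}$. The following test uses the partition bound of Yuan and Malone (2013), also employed by Rios et al. (2024).

**Lemma 2.** *A DAG $E$ equals $G^*$ if and only if $\sum_{v\in A}\sigma(v,E(v))=s_{\max}(A)$ for every component $A$ of $E$.*

**Proof.** If the equalities hold, then $\sigma(G^*)\le\sum_A s_{\max}(A)=\sigma(E)$. Conversely, let $A$ be a component of $G^*$. Replace the parent sets in $A$ by those of a DAG attaining $s_{\max}(A)$. No edge leaves $A$, so the result is a DAG, and it cannot score more than $G^*$. ∎

### 2.3 Divide-and-conquer revisited

The difficulty is that the components of $G^*$ are unknown. The divide-and-conquer algorithm of Rios et al. (2024) starts from blocks that join two nodes when one always improves the parent set of the other. It optimises each block with all other nodes as potential parents, merges blocks that lie on cycles, and repeats. Its analysis takes the merged blocks to be no larger than the components of the optimum. This can fail, even for a score-equivalent score.

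**Example.** Take nodes $x_i,y_i,z_i$ with $i$ modulo $n\ge3$, and allow at most two parents. Give each pair $\{x_i,y_i\}$ weight $w=-12$ and every other pair weight $-1$. Give the triples $\{x_i,y_i,z_i\}$ weight $12$, the triples $\{x_i,z_i,z_{i+1}\}$ weight $3$, and all other sets weight $0$. With $f(U)=\sum_{Q\subseteq U}w(Q)$, the score $\sigma(v,P)=f(P\cup\{v\})-f(P)$ is score-equivalent.

We have $\sigma(z_i,\{x_i,y_i\})=10$. Each member of $\{x_i,z_i,z_{i+1}\}$ scores $1$ with the other two as parents, and all other nonempty parent sets have negative score. The nodes $x_i,y_i,z_i$ therefore contribute at most $10$, with equality only for $x_i\to z_i\leftarrow y_i$ with $x_i,y_i$ sources. So the optimum is unique and its components have three nodes.

The initial blocks are singletons, since every single parent lowers the score. In the first step $z_i$ chooses $\{x_i,y_i\}$ and $x_i$ chooses $\{z_i,z_{i+1}\}$. The edges $z_{i+1}\to x_i\to z_i$ form a cycle, and the algorithm merges $2p/3$ nodes into one block.

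We therefore take an approach that never tries to identify the pieces.

## 3 Lowering the complexity by fusing networks

In this section, closed sets and boundaries refer to $G^*$. A DAG $E$ is *correct on* $X$ if $E(v)=G^*(v)$ for all $v\in X$.

### 3.1 Fusing two networks

Suppose two DAGs $E_1,E_2$ are correct on different unknown sets. Keeping the one with the higher score may discard correct parts of the other. To combine them instead, we compare them on subsets through
$$d(Y)=\sum_{v\in Y}\big[\sigma(v,E_1(v))-\sigma(v,E_2(v))\big].$$

**Lemma 3.** *Let $E_1$ be correct on a closed set $X$. If $S$ is ancestral in $E_1$ and $T$ is ancestral in $E_2$, then $d((X\cap T)\setminus S)\ge0$.*

**Proof.** Put $Y=(X\cap T)\setminus S$, and let $H$ use the parent sets of $E_2$ on $Y$ and those of $G^*$ elsewhere. Partition $V$ into the sequence of blocks
$$V\setminus X,\qquad X\cap S,\qquad Y,\qquad X\setminus(S\cup T).$$
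In $H$, the first block contains the parents of its members, because $X$ is closed. The parents of the second block are those in $E_1$, so they lie in $S$ and hence in the first two blocks. The parents of $Y$ lie in $T$, and hence in the first three blocks.

No edge of $H$ therefore goes from a later block to an earlier one. Within each block, $H$ is a subgraph of a DAG. Thus $H$ is a DAG, and $d(Y)=\sigma(G^*)-\sigma(H)\ge0$. ∎

One can view this as a game in which one player chooses $S$ to raise $d(S\cap T)$ and the other chooses $T$ to lower it. We let whichever player is losing shrink their set.

**Fusion algorithm.** Start from $S=T=V$.

1. If $d(S\cap T)<0$, replace $S$ by a set $S'\subseteq S$, ancestral in $E_1$, that maximises $d(S'\cap T)$. Among the maximisers, take one of largest size.
2. If $d(S\cap T)>0$, replace $T$ by a set $T'\subseteq T$, ancestral in $E_2$, that minimises $d(S\cap T')$. Among the minimisers, take one of largest size.
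3. If $d(S\cap T)\ne0$, return to step 1. Otherwise output the graph $E_1\oplus E_2$ that uses the parent sets of $E_1$ on $S$ and those of $E_2$ elsewhere.

**Theorem 4.** *The fusion algorithm returns a DAG in polynomial time. Let $X$ be any closed set whose boundary nodes are sources in both $E_1$ and $E_2$. If either $E_1$ or $E_2$ is correct on $X$, then so is $E_1\oplus E_2$.*

**Proof.** The empty set is always a candidate and has value zero. Each replacement therefore strictly shrinks $S$ or $T$, and there are at most $2p$ replacements. For arbitrary node weights, an ancestral set of maximum weight can be found with one minimum cut (Picard, 1976). For step 1 we work in the subgraph of $E_1$ on $S$, giving $v$ the weight $(p+1)\,d(\{v\}\cap T)+1$. Step 2 is symmetric.

The output is acyclic because $S$ is ancestral in $E_1$. At termination $d(S\cap T)=0$, so $E_1$ and $E_2$ agree on $S\cap T$ by (1). The output thus agrees with $E_1$ on all of $S$ and with $E_2$ on all of $T$.

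Suppose $E_1$ is correct on $X$. Then $C=X\cup\partial X$ is ancestral in $E_1$. We claim that $C\subseteq S$ throughout. If this holds before step 1, then $S'\cup C$ is also a candidate in that step. Boundary nodes contribute zero to $d$, so Lemma 3 gives
$$d\big((S'\cup C)\cap T\big)-d(S'\cap T)=d\big((X\cap T)\setminus S'\big)\ge0.$$
As $S'$ is a largest maximiser, $C\subseteq S'$. This proves the claim, so the output is correct on $X$.

If $E_2$ is correct on $X$, we exchange $E_1$ with $E_2$, $S$ with $T$, and $d$ with $-d$. The same argument gives $C\subseteq T$ throughout, and the output is again correct on $X$. ∎

We fuse a list of DAGs by starting from the empty graph and fusing in one member at a time. Common sources remain sources. So if the nodes of $\partial X$ are sources in every member, and some member is correct on $X$, then the result is correct on $X$. This holds simultaneously for all such closed sets, whatever their size.

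### 3.2 Searching over sets of sources

Dynamic programming usually stores one partial network for each subset to be solved. With fusion, one network can serve all pieces whose boundaries lie in a given set of sources.

**Definition.** A *search graph* $\Gamma$ is a directed graph whose vertices are subsets of $V$. It *covers* a DAG if, for some order of that DAG, each piece $X$ can be assigned a vertex $\lambda(X)$ such that
$$\partial X\subseteq\lambda(X)\subseteq V\setminus X,\tag{3}$$
and $\Gamma$ has an arc $\lambda(X)\to\lambda(X')$ for every subpiece $X'$ of $X$. We write $|\Gamma|$ for its total number of vertices and arcs.

**Search algorithm.** For each vertex $L$ of $\Gamma$, let $E_L$ be the empty graph on $V$. Perform $p$ rounds. In each round, update every $E_L$ from the networks of the previous round as follows.

1. For each $z\notin L$, take copies of the networks $E_{L'}$ with $L\to L'$. Delete from them all edges into $L\cup\{z\}$, and fuse them.
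2. In the result, give $z$ its best parent set within $L$. Call this network $F_{L,z}$.
3. Let $E_L$ be the fusion of the networks $F_{L,z}$ over all $z\notin L$.

After the last round, output the fusion of all the $E_L$.

**Theorem 5.** *The search algorithm returns a DAG in time $|\Gamma|\,p^{O(1)}$. If $\Gamma$ covers $G^*$, it returns $G^*$.*

**Proof.** There are $O(p^2|\Gamma|)$ pairwise fusions. Step 2 only adds edges out of sources, so every network is a DAG.

We show by induction on $j$ that, after round $j$, the network $E_{\lambda(X)}$ is correct on $X$ for each piece $X$ with at most $j$ nodes. For $j=0$ there is nothing to prove. Let $X=X_z$ have at most $j$ nodes and put $L=\lambda(X)$, so that $z\notin L$.

Consider a subpiece $X'$. The previous network $E_{\lambda(X')}$ is correct on $X'$. It remains so after the deletions in step 1, since $X'$ avoids $L\cup\{z\}$. By Lemma 1, $\partial X'\subseteq L\cup\{z\}$, and these nodes are sources in all the copies. By Theorem 4, the fusion in step 1 is correct on every subpiece, and hence on $X\setminus\{z\}$.

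Next, $G^*(z)\subseteq\partial X\subseteq L$. All descendants of $z$ in $G^*$ lie in $X$, so giving $z$ any other parent set within $L$ would keep $G^*$ acyclic. As $G^*$ is the unique optimum, step 2 selects $G^*(z)$. Thus $F_{L,z}$ is correct on $X$. The nodes of $L\supseteq\partial X$ are sources in all networks fused in step 3, so $E_L$ is correct on $X$. This completes the induction.

Finally, each component of $G^*$ is a piece with empty boundary. The last fusion is therefore correct on all of them. ∎

The algorithm is given neither the order nor the assignment $\lambda$. They only need to exist.

## 4 Polynomial causal discovery

It remains to choose small search graphs.

### 4.1 Networks with narrow boundaries

Our main result is the following.

**Theorem 6.**

1. *Given $b$, we can compute in time $(bp)^{O(1)}$ a DAG that equals $G^*$ whenever $\beta(G^*)\le b$.*
2. *Given $t$, we can compute in time $p^{t+O(1)}$ a DAG that equals $G^*$ whenever $\operatorname{nsw}(G^*)\le t$.*

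**Proof.** For the first part, Lemma 13 (Section S.1) constructs a family of sets in time $(bp)^{O(1)}$ with the following property. For any disjoint $X,N$ with $\binom{|X|+|N|}{|N|}\le b$, some member contains $N$ and avoids $X$. Let $\Gamma$ have this family as its vertices, with all possible arcs. Taking $N=\partial X$ gives (3), so Theorem 5 applies.

For the second part, let the vertices be all sets of at most $t$ nodes. Include $L\to L'$ when $L'$ arises from $L$ by adding at most one node and removing at most one. Then $|\Gamma|=p^{t+O(1)}$.

Fix an order with all boundaries of size at most $t$, and assign $\emptyset$ to each component. Once $\lambda(X_z)$ is defined, consider a subpiece $X'$. The set $\lambda(X_z)\cup\{z\}$ contains $\partial X'$ and avoids $X'$. If it has $t+1$ nodes, we remove one outside $\partial X'$. We take the result as $\lambda(X')$. So $\Gamma$ covers $G^*$. ∎

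**Corollary 7.** *For each fixed $k$, the optimum over all DAGs can be found in polynomial time if it satisfies any of the following.*

1. *It has an ancestral set of at most $k$ nodes whose removal leaves components of size $O(\log p)$.*
2. *It has no v-structures and in-degree at most $k$, so that it represents a decomposable model of treewidth at most $k$.*
3. *It has treewidth at most $k$, and each node has at most $k$ ancestors.*

**Proof.** In the first case, place the ancestral set $Z$ at the right end of the order. For $z\in Z$ we have $\partial X_z\subseteq Z$. For $z\notin Z$, the set $X_z\cup\partial X_z$ lies in the union of $Z$ and one remaining component. Hence $\beta\le\max\{p^k,2^{k+O(\log p)}\}$.

In the second case, we show $\partial X_z=G^*(z)$ for any order, by induction on $|X_z|$. Each subpiece $X_{z'}$ has boundary $G^*(z')$, and this contains $z$. Any other parent of $z'$ lies to the right of $z$ by Lemma 1. It is adjacent to $z$ since there are no v-structures, so it is a parent of $z$. Thus $\partial X_z=G^*(z)$ and $\operatorname{nsw}\le k$.

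In the third case, the node scanwidth is bounded by Lemma 14 (Section S.2). ∎

The first class with $k=0$ is that of Rios et al. (2024). For $k=1$ it already includes connected networks in which one regulator feeds any number of modules. The third class includes polytrees of bounded depth and in-degree, and two-layer networks of bounded treewidth and in-degree.

### 4.2 Polytrees

For general polytrees, we can describe each boundary with a few entries of the score tables.

**Theorem 8.** *Suppose the allowed parent sets are tabulated, with $m\ge p$ entries in total. Given $r$, we can compute in time $m^{O(r+\log p)}$ a DAG that equals $G^*$ whenever each component of $G^*$ becomes a tree after deleting at most $r$ edges. In particular, a polytree optimum of any in-degree can be found in quasi-polynomial time.*

**Proof.** Call a set *basic* if it is a singleton or an initial segment, in numerical order, of a tabulated parent set. There are $O(mp)$ basic sets. By Lemma 15 (Section S.3), $G^*$ has an order in which every boundary is a union of at most $2r+3\log p+2$ basic sets. Let $\Gamma$ consist of all such unions, with all possible arcs. It covers $G^*$ with $\lambda(X)=\partial X$, so Theorem 5 applies. ∎

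The bound on components covers Erdős–Rényi skeletons of fixed density below 1. At density 1 the largest component has of order $p^{2/3}$ nodes, but the number of surplus edges is bounded in probability (Łuczak et al., 1994). Theorem 8 with $r=\lceil\log p\rceil$ therefore applies to such skeletons with high probability.

### 4.3 Proving optimality

When the components are small, we can combine the search with Lemma 2 and retain the base 2 of dynamic programming.

**Theorem 9.** *There is an algorithm that returns $G^*$ on every input and runs in time $2^{c+O(\sqrt c\log^2c)}p^{O(1)}$, where $c$ is the size of the largest component of $G^*$. It does not need to know $c$.*

**Proof.** First suppose an upper bound $c\ge2$ is given, and put $q=\lceil\sqrt c\,\rceil$ and $[n]=\{1,\dots,n\}$. We use two known constructions.

- There is a family of $O(p^2)$ maps $h:V\to[c^2]$ such that every set of at most $c$ nodes is mapped injectively by one of them (Section S.1).
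- There is a family $\mathcal U$ of $2^qq^{O(\log q)}\log(c^2)$ subsets of $[c^2]$ whose intersections with any set of at most $q$ elements give all its subsets. It can be built in time polynomial in $c$ and this size bound (Naor et al., 1995).

The vertices of $\Gamma$ are the sets
$$h^{-1}\Big(\bigcup_{i=1}^q(U_i\cap I_i)\Big),$$
where $U_i\in\mathcal U$ and $I_1,\dots,I_q$ are consecutive, possibly empty, intervals partitioning $[c^2]$. We include an arc whenever two such descriptions differ only in one $U_i$. Then
$$|\Gamma|\le O(p^2)\,(c^2+1)^q\,|\mathcal U|^q\,(1+q|\mathcal U|)=2^{c+O(\sqrt c\log^2c)}p^2.$$

Let $A$ be a component of $G^*$. Choose $h$ injective on $A$, and intervals that each contain at most $q$ elements of $h(A)$. For $Y\subseteq A$, let $U_i$ be the first member of $\mathcal U$ with $U_i\cap h(A)\cap I_i=h(Y)\cap I_i$. The resulting vertex $L(Y)$ satisfies $L(Y)\cap A=Y$. Adding one node to $Y$ changes only one $U_i$.

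Take any order of $G^*$. Set $Y(A)=\emptyset$, and $Y(X')=Y(X_z)\cup\{z\}$ for each subpiece $X'$ of a piece $X_z\subseteq A$. By Lemma 1 and induction, $\partial X\subseteq Y(X)\subseteq A\setminus X$. So $\lambda(X)=L(Y(X))$ shows that $\Gamma$ covers $G^*$.

Now run the search with trial values $c=2,3,\dots$. Whenever the output has components of size at most $c$, apply the test of Lemma 2, at cost $2^cp^{O(1)}$, and stop if it passes. Only $G^*$ can pass. It is found and tested by the time the trial value reaches the size of its largest component. ∎

## 5 Hardness beyond these classes

Theorems 6 and 8 return the global optimum when it lies in the stated class, but do not report whether it does. We now show that this is unavoidable for general scores. All instances in this section have explicit score tables of polynomial size, and the statements do not depend on how ties are broken.

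The exponential time hypothesis (ETH) implies that no algorithm decides in time $2^{o(n)}$ whether an $n$-vertex graph has an independent set of a given size (Impagliazzo et al., 2001).

**Theorem 10.** *For each $p$, let $G_p$ be a DAG on $p$ nodes, constructible in polynomial time, whose largest component has size $c(p)=\omega(\log p)$. Under ETH, no algorithm returns an optimal DAG on every input and runs in polynomial time whenever the unique optimum is $G_p$.*

**Proof.** Let $H$ be a graph on $n$ vertices, none isolated, and let $1\le k\le n$. Choose the least $p$ with $c(p)\ge2n$, so that $p=2^{o(n)}$. Let $A$ be a largest component of $G=G_p$. Either its sinks or its non-sinks number at least $n$. We identify the vertices of $H$ with $n$ nodes of that one type.

For a non-sink $v\in A$, let $Z(v)$ be the set of sinks it reaches in $G$. For a sink, let $Z(v)=\emptyset$. With $M=2n+1$, set $w(v)=M|Z(v)|$ for non-sinks and $w(z)=-M|\{v:z\in Z(v)\}|$ for sinks. Subtract a further $2k-1$ from the weight of one fixed sink. The tables contain:

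- $G(v)$ with score $0$, for every node $v$;
- $Z(v)$ with score $w(v)$, for $v\in A$;
- $Z(v)\cup N_H(v)$ with score $w(v)+2$, for $v$ in $H$, where $N_H(v)$ is its set of neighbours.

These sets are distinct for each node. Where $\emptyset$ is not yet listed, we give it a penalty large enough that any DAG using it has negative score.

Consider a DAG with no penalised set, and call $v$ *switched* if it does not use $G(v)$. If a non-sink $v$ is switched, then so is every $z\in Z(v)$. Otherwise, take the last switched node on a directed path of $G$ from $v$ to $z$. It still reaches $z$ and has $z$ as a parent, giving a cycle.

The sum of $w$ over switched nodes is therefore at most $-M$ times the number of pairs $(v,z)$ with $z\in Z(v)$ switched and $v$ not switched. If there is such a pair, the score is at most $2n-M<0$. If there is none, each node of $A$ has the same status as every sink it reaches. The two ends of an edge reach a common sink, so either no node or all of $A$ is switched.

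In the first case the DAG is $G$, with score $0$. In the second, let $I$ be the set of nodes using their third entry. The graph is acyclic exactly when $I$ is independent in $H$, and its score is $2|I|-2k+1$.

Thus $G$ is the unique optimum if $H$ has no independent set of size $k$, and is not optimal otherwise. We run the supposed algorithm up to its polynomial time bound and check whether it returns $G$. This decides the independent set problem in time $2^{o(n)}$. ∎

For finding the optimum, the result on polytrees cannot be extended to bounded treewidth. The reduction encodes a path avoiding forbidden pairs, in the manner of Gabow et al. (1976).

**Theorem 11.** *Finding an optimal DAG is NP-hard even with at most two parents per node, and under the promise that every optimal DAG becomes a forest after deleting one node.*

**Proof.** Take a CNF formula with $n$ clauses in which each variable occurs with both signs. Create nodes $u_0,\dots,u_n$. For each ordered pair $(o,o')$ of contradictory literal occurrences, create nodes $x_{oo'}$ and $y_{oo'}$. For an occurrence $o$ in clause $j$, arrange its nodes $y_{oo'}$ in a chain, with $u_{j-1}$ as the predecessor of the first.

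Let $N$ be the number of $y$-nodes and put $M=N+1$. Empty parent sets score $0$, and the other entries are as follows.

| Node | Parent set | Score |
|---|---|---|
| $u_j$, $j\ge1$ | the last node of any one chain of clause $j$ | $M$ |
| $y_{oo'}$ | its predecessor and $x_{oo'}$ | $M$ |
| $y_{oo'}$ | $\{u_n\}$ | $M+1$ |
| $x_{oo'}$ | $\{x_{o'o},u_n\}$ | $M$ |

At most one of $x_{oo'},x_{o'o}$ has parents, so at most $Q=n+3N/2$ nodes do. A DAG scores at least $MQ$ exactly when $Q$ nodes have parents.

In such a DAG, tracing parents back from $u_n$ selects one chain in each clause. Ancestors of $u_n$ cannot have $u_n$ as a parent. The selected $y$-nodes therefore use their first entry, and their $x$-parents are sources. Two contradictory selected occurrences would leave both members of an $x$-pair without parents. Hence the formula is satisfiable.

Conversely, given a satisfying assignment, select a true occurrence in each clause and join these chains into a path from $u_0$ to $u_n$. Give the other $y$-nodes the parent $u_n$. In each $x$-pair, give parents to one member that does not feed the path. This is a DAG scoring at least $MQ$.

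If the formula is satisfiable, every optimal DAG gives the unselected $y$-nodes the parent $u_n$, since this scores more and creates no cycle. Deleting $u_n$ then leaves a path, isolated nodes, and $x$-pairs each joined to the path by at most one edge. This is a forest, so the promise holds. We can thus decide satisfiability by running an algorithm for the promise problem up to its time bound and checking whether it outputs a DAG of score at least $MQ$. ∎

Finally, the exponent in the second part of Theorem 6 is essentially optimal. Under the strong exponential time hypothesis (SETH), for no $k\ge3$ and $\epsilon>0$ can a dominating set of size $k$ be detected in time $O(n^{k-\epsilon})$ (Pătraşcu and Williams, 2010).

**Theorem 12.** *Fix $t\ge4$ and $0<\epsilon<1$. Under SETH, no algorithm finds an optimal DAG in time $O(p^{t-1-\epsilon})$ under the promise that every optimal DAG has node scanwidth at most $t$.*

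**Proof.** Given a graph on $[n]$, create nodes $x_1,\dots,x_n$ and $u_0,\dots,u_n$. For $j\ge1$, allow $u_j$ the parents $\{u_{j-1},x_i\}$, with score $n+1$, whenever $i$ equals or is adjacent to $j$. Allow $x_i$ the parent $u_n$, with score $1$. Empty sets score $0$. The tables have $O(n^2)$ entries.

In an optimal DAG all of $u_1,\dots,u_n$ have parents. The $x$-nodes they use form a dominating set and must be sources, while the other $x$-nodes take $u_n$ as parent. The optimal score is therefore $n(n+1)+n-\gamma$, where $\gamma$ is the minimum size of a dominating set.

Place the used $x$-nodes rightmost, followed leftwards by $u_0,\dots,u_n$ and the remaining nodes. Each boundary contains only used $x$-nodes and at most one $u$-node. So the promise holds when $\gamma\le t-1$, and the supposed algorithm would detect dominating sets of size $k=t-1$ in time $O(n^{k-\epsilon})$. ∎

## 6 Discussion

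We have extended the polynomial discovery of Rios et al. (2024) from optima with logarithmic components to all optima with polynomial boundary number. For the stronger task of also certifying the result, Theorems 9 and 10 show that their logarithmic condition is sufficient and, under ETH, necessary for general scores.

These results separate unrestricted discovery from learning within a class. Finding the best polytree, or the best decomposable model of treewidth two, is NP-hard. If such a network is best among *all* DAGs, we find it in quasi-polynomial or polynomial time, respectively. The difference comes from Lemma 3, where we compare the optimum with a hybrid network that need not belong to the class.

Several ingredients have precedents. Merging two solutions through a graph cut is the idea behind the fusion moves of Lempitsky et al. (2010) for Markov random fields, from which we take the name. The preservation of optimal parts resembles the persistency theorem of Nemhauser and Trotter (1975). Hashing an unknown small set comes from colour coding (Alon et al., 1995), and Feldmann and Marx (2016) exploit the width of an unknown optimum for directed Steiner networks. The new ingredients are the two-sided fusion of Theorem 4 and its use to run dynamic programming along a decomposition that is never known.

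Our guarantees concern the optimum selected by the tie-breaking rule. Ties between Markov equivalent DAGs do not affect the conditions on components, decomposability or surplus edges. We make no claim, however, when only some other tied optimum lies in the class. It also remains open whether polytree optima can be found in polynomial time. Finally, we have not implemented the algorithms, and their polynomial overhead is substantial. Fusion itself needs only $O(p)$ minimum cuts, so it may be useful on its own for combining the outputs of heuristic searches.

## S Supplementary Material

### S.1 Separating pieces from their boundaries

For integers $u,q\ge1$ there is an explicit family $\mathcal H(u,q)$ of $O(u^2)$ maps $[u]\to[q]$ such that any two distinct points collide under at most a fraction $1/q$ of the maps (Carter and Wegman, 1979). By a union bound, every set of at most $n$ points is mapped injectively by some member of $\mathcal H(u,n^2)$.

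The family in the next lemma is a cover-free family, for which sharper constructions are known (Bshouty and Gabizon, 2017). We include a short proof of the form we need.

**Lemma 13.** *Given $b$, we can construct in time $(bp)^{O(1)}$ a family of subsets of $V$ with the following property. For all disjoint $X,N\subseteq V$ with $\binom{|X|+|N|}{|N|}\le b$, some member contains $N$ and avoids $X$.*

**Proof.** Consider each pair $(n,k)$ with $2\le2k\le n\le p$ and $(n/k)^k\le b$, and put $J=\lfloor\log k\rfloor$. We include all sets
$$\bigcup_{j=0}^{J}(g_j\circ h)^{-1}(B_j),\tag{4}$$
where $h\in\mathcal H(p,n^2)$, $g_j\in\mathcal H(n^2,2n)$, and $B_j\subseteq[2n]$ has at most $k/2^j$ elements. We also include $\emptyset$, and close the family under complements.

To count these sets, put $\ell=k\log(n/k)$, so that $k\le\ell\le\log b$. The maps $g_j$ are specified by $O((J+1)\log n)$ bits. This is $O(\ell)$, since $(J+1)\log k=O(k)$ and $J+1\le k$. For $1\le x\le2n$, the set $[2n]$ has at most $(2en/x)^x$ subsets of size at most $x$. The logarithm of the number of choices for the $B_j$ is therefore at most
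$$\sum_{j=0}^J\frac{k}{2^j}\log\frac{2e\,n\,2^j}{k}=O(\ell).$$
Each of the at most $p^2$ pairs thus contributes $p^2b^{O(1)}$ sets, which we list directly.

Now let $S$ be the smaller of $X,N$ and let $Y$ be the other. By closure under complements, it suffices to find a member containing $S$ and avoiding $Y$. If $S$ is empty we take $\emptyset$. Otherwise put $k=|S|$ and $n=|S|+|Y|$, so that $(n/k)^k\le\binom nk\le b$. Choose $h$ injective on $S\cup Y$, and set $S_0=S$.

Given $S_j$, a random $g\in\mathcal H(n^2,2n)$ sends $h(v)$ into $g(h(Y))$ with probability at most $1/2$ for each $v\in S_j$. Choose $g_j$ for which this happens to at most half of $S_j$. Let $S_{j+1}$ consist of those nodes, and put $B_j=g_j(h(S_j\setminus S_{j+1}))$. Then $|B_j|\le k/2^j$ and $S_{J+1}$ is empty. The set (4) contains $S$ and avoids $Y$. ∎

### S.2 Networks with few ancestors

Here and in Section S.3, we build an order from right to left by repeatedly removing a node with no remaining parents. Just before $z$ is removed, $X_z$ is its component in the remaining graph, and $\partial X_z$ is the set of removed neighbours of that component. We count each node among its own ancestors.

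**Lemma 14.** *If $G$ has treewidth at most $\tau$ and each node has at most $a$ ancestors, then $\operatorname{nsw}(G)\le(\tau+1)a$.*

**Proof.** Root a tree decomposition of width at most $\tau$, and visit each bag before those below it. At a bag $B$, remove all remaining ancestors of its nodes, parents first. Let $z$ be removed at this step. It suffices to show that every node of $\partial X_z$ is an ancestor of a node in $B$.

Let $W$ be the set of nodes that occur only in $B$ and the bags below it. Any neighbour of $W$ outside $W$ lies in both $B$ and its parent bag, so it has been removed. All remaining nodes of $B$ lie in $W$. Since $z$ reaches one of them through remaining nodes, $X_z\subseteq W$.

Let $y\in\partial X_z$. If $y\notin W$ then $y\in B$. If $y$ was removed at the current bag, there is nothing to prove. Otherwise $y\in W$ is an ancestor of a node in an earlier bag. That node is outside $W$, so the directed path to it passes through $B$. ∎

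### S.3 Boundaries in polytrees

We combine centroid decomposition with the rule of treating the largest subtree first. Such rules are familiar from register allocation (Sethi and Ullman, 1970), and Harviainen et al. (2026, Lemma 3.2) use a related traversal of polytrees.

**Lemma 15.** *Suppose each component of $G$ becomes a tree after deleting at most $r$ edges. Then $G$ has an order in which every boundary $\partial X_z$ is a union of at most $2r+3\log p+2$ sets, each a singleton or an initial segment of a parent set of $G$.*

**Proof.** We treat each component separately. Fix a spanning tree and call the other edges, of which there are at most $r$, *extra*.

To *clear* a node, we first recursively clear its remaining parents and then remove the node itself. We begin with a parent that has the most remaining ancestors, and take the other parents in numerical order. The top-level calls come in two stages.

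1. Clear the tails of the extra edges, with ancestors before descendants.
2. The remaining graph is now a forest. Repeatedly choose one of its components and clear a centroid, that is, a node whose deletion leaves parts of at most half the size.

When a top-level call on $u$ starts, no proper remaining ancestor of $u$ is the tail of an extra edge. The remaining ancestors of $u$ therefore induce a tree directed towards $u$. The call removes exactly this connected set.

Consider the moment before $z$ is removed. The active calls form a path $u=y_0\leftarrow y_1\leftarrow\dots\leftarrow y_j=z$ inside $X_z$. The nodes already removed by the current top-level call form disjoint complete subtrees, whose roots are parents of nodes on this path. Let $K\subseteq\partial X_z$ be the set of these roots.

*Covering $K$.* If $y_i\ne z$ has a parent in $K$, then $y_{i+1}$ was not its first parent to be cleared. The subtree of $y_{i+1}$ is then at most half as large as that of $y_i$. So at most $\log p+1$ nodes of the path have a parent in $K$.

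For each such $y_i$ we take two sets: its first cleared parent, and the initial segment of $G(y_i)$ consisting of the parents numerically below $y_{i+1}$. For $y_i=z$, the segment is all of $G(z)$. These sets contain only removed parents of nodes in $X_z$, so they lie in $\partial X_z$. Together they cover $K$, using at most $2\log p+2$ sets.

*Covering the rest.* We count the completed top-level calls that removed a neighbour of $X_z$. At most $r$ belong to the first stage. Any such call in the second stage acted on a component containing $X_z$. The size of that component at least halves with each call, so there are at most $\log p$ of these.

Hence $\partial X_z$ is contained in $q\le|K|+r+\log p$ disjoint connected sets of removed nodes, each adjacent to the connected set $X_z$. At most $q+r$ edges join them to $X_z$, as otherwise the component would have more than $r$ independent cycles. It follows that $|\partial X_z\setminus K|\le2r+\log p$, and we cover these nodes by singletons. ∎
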